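# SHARP BOUNDS ON THE COST OF MULTI-TARGET DESIGN UNDER A GAUSSIAN-KERNEL PRIOR

Claude

*Autonomous unpublished manuscript*

Designing a metamaterial requires unit cells that match $K$ target responses up to a squared error $\varepsilon$. Yang, Ji and Deng (2021) proposed a Bayesian optimization method that treats the targets jointly. This paper asks how few evaluations any method can use. We assume that evaluations are exact, that the mean response is a Gaussian process with Gaussian kernel in a fixed dimension, and that the targets form a randomly jittered grid on an interval. Put $L=\frac12\log(1/\varepsilon)$ and $M=L/\log(K^2/L)$. When $1\ll M\le K$, every strategy needs $K+(1-o(1))M$ evaluations with probability tending to one. Every strategy that sees the targets one at a time needs $K+(4-4\log2-o(1))M$. Both bounds are attained if the interval lies inside the range of the response and the variance over the frequency band is at most a fixed fraction of $\varepsilon$. Under these conditions, a polynomially small $\varepsilon$ costs $K$ evaluations plus an arbitrarily slowly growing overhead. In contrast, for single-frequency responses and $\varepsilon=o(K^{-2})$, the method of Yang, Ji and Deng, run with the true prior parameters, needs at least $(6/5-o(1))K$ evaluations.

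*Keywords and phrases:* Multi-target design, Bayesian optimization, Gaussian process, lower bounds, design of computer experiments.

## 1. Introduction

A metamaterial is assembled from many unit cells, and the geometry of each cell must be tuned to give a prescribed electromagnetic response. Responses come from an expensive simulator, and one device may call for thousands of different cells. Yang, Ji and Deng (2021) formalized this task as the Multi-Target Design (MTD) problem. Their algorithm $BO_{syn}$ fits Gaussian Process (GP) surrogates shared by all targets and maximizes a sum of expected improvements. Their measure of cost is $N_{\rm ave}$, the number of evaluations per target. For two metamaterial problems with 1,000 targets they report $N_{\rm ave}=7.68$ and $10.29$. The algorithm $BO_{seq}$, which takes the targets in turn and keeps its data, gives $11.92$ and $16.74$.

These findings raise three questions. What is the least possible $N_{\rm ave}$? How much is gained by knowing all targets in advance? Does the summed expected improvement attain the optimum?

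A close relative of the MTD problem is root finding. Brent, Winograd and Wolfe (1973) showed that iterations using all past function values have order at most two. Novak, Ritter and Woźniakowski (1995) proved that one root costs order $\log\log(1/\varepsilon)$ evaluations on average under integrated Wiener measures. Wang, Chen and Xia (2026) found minimax rates for monotone concave equations. These results concern one equation. They do not show how evaluations can be shared among many.

The MTD problem is also related to Bayesian Optimization (BO) with a target value [Uhrenholt and Jensen (2019)]. Jiang et al. (2026) compare acquisition functions for several target ranges empirically, and Bull (2011) gives rates for a single global minimum. To our knowledge, the published work does not determine the optimal cost of a long list of targets.

In this paper we answer the three questions asymptotically, for the Gaussian kernel used by Yang, Ji and Deng and for nearly equispaced scalar targets. Our main result reduces the optimal cost to a scheduling problem on the integers. The lower bound allows any variance over the frequency band. The matching upper bound requires attainable targets and a variance below a fixed fraction of $\varepsilon$. In the range $1\ll M\le K$ we solve the scheduling problem. The optimal overhead beyond $K$ is then asymptotic to $M$, whatever the dimension, and seeing the targets one at a time multiplies it by $4(1-\log2)\approx1.227$. We also prove that $BO_{syn}$, with a single frequency and the true prior parameters, has an overhead at least linear in $K$.

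Section 2 describes the model. Section 3 introduces the scheduling problem and an algorithm based on it, and states its optimality. Section 4 treats $BO_{syn}$, and Section 5 concludes. Proofs are in the Appendix.

## 2. A model for the cost of multi-target design

**2.1. Responses and targets.** The design space $\Omega\subset\mathbb R^d$ is a fixed compact box. An evaluation at $x$ returns the mean $e(x)$ and the variance $V(x)\ge0$ of the response over the frequency band. As in Yang, Ji and Deng (2021), the design $x$ *fulfils* the target $z_k$ if
$$(e(x)-z_k)^2+V(x)\le\varepsilon .$$
The cost $N$ is the first time at which every target is fulfilled by an evaluated design, so $N_{\rm ave}=N/K$.

Fix $a<b$ and divide $[a,b]$ into $K$ cells of width $h=(b-a)/K$. The targets are
$$z_k=a+h\left(k-\tfrac12+U_k\right),\qquad k=1,\dots,K,$$
where the $U_k$ are uniform on $[-\frac14,\frac14]$, independent of each other and of $e$. Distinct targets are at least $h/2$ apart. All limits are taken as $K\to\infty$, with $\varepsilon=o(K^{-2})$. Thus one evaluation fulfils at most one target, and $N\ge K$. "With high probability" means with probability tending to one. The letters $C$ and $c$ denote positive constants that do not depend on $K$ and may change from line to line.

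**2.2. The prior.** The function $e$ is a GP with constant mean and Gaussian kernel. We normalize it to have mean zero and covariance $\exp(-|x-x'|^2/2)$. This only rescales $\Omega$, the targets, $V$ and $\varepsilon$, and it does not affect the asymptotic statements below. The function $V$ is deterministic and may depend on $K$. A random $V$ independent of $e$ and the targets is covered by conditioning.

For upper bounds only, we condition on the event
$$A=\Big\{\min_\Omega e<a,\ \max_\Omega e>b\Big\},$$
which has positive probability, and we assume that
$$\sup_\Omega V\le\kappa\varepsilon\quad\text{for a fixed }\kappa<1.\tag{2.1}$$
The variances in Sections 5.1 and 5.2 of Yang, Ji and Deng (2021) satisfy (2.1).

**2.3. Synergic and sequential strategies.** A *synergic* strategy is any adaptive, possibly randomized rule that knows all targets from the start. A *sequential* strategy learns $z_k$ only when it opens target $k$. It may open the targets in any order and reuse all of its data, but it may open a new target only after the current one is fulfilled. Thus $BO_{syn}$ is synergic and $BO_{seq}$ is sequential. Strategies of both kinds may know $a,b,K,\varepsilon,V$ and the prior.

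**2.4. A lower bound on the posterior variance.** Write $x_t$ for the $t$-th design and $y_t=e(x_t)$. Let $\mathcal F_t$ be generated by the first $t$ evaluations, all targets and the random seed of the strategy. Given $\mathcal F_t$, the function $e$ is a GP whose mean $\hat e_t$ and standard deviation $\hat s_t$ follow the usual kriging formulas.

**Proposition 1.** *For all $x,x_1,\dots,x_t\in\mathbb R^d$,*
$$\hat s_t(x)\ge\prod_{i=1}^t\frac{|x-x_i|}{|x-x_i|+\sqrt t}.$$

For $d=1$, two-sided bounds of this form are known [Karvonen and Suzuki (2022); see Theorem 2.5 of Pramanick and Karvonen (2026)]. We need the lower bound in every dimension, and prove it in Appendix A.

## 3. Optimal design by scheduled interpolation

Define
$$L=\tfrac12\log\frac1\varepsilon,\qquad \lambda=\log\frac{K^2}{L},\qquad M=\frac L\lambda,\qquad \Delta=\Big\lceil \frac{M}{\sqrt{\log K}}+\sqrt M\Big\rceil .$$
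Our main theorem concerns the range
$$L/\log K\to\infty,\qquad L=O(K\log K).\tag{3.1}$$
In this range $\frac12\log K\le\lambda\le2\log K$ for large $K$. Also $M\to\infty$, $M=O(K)$, $\Delta=o(M)$, and
$$\log(K^2/M)=\lambda+\log\lambda.\tag{3.2}$$

**3.1. A scheduling problem.** The following picture motivates the definitions. Measure the accuracy of an attempt at $z_k$ by $\log(1/|y_t-z_k|)$. An earlier attempt at a nearby target adds about $\lambda/2$ to this accuracy. An earlier attempt at the same target adds its own accuracy. The goal is to reach accuracy $L=(\lambda/2)\cdot2M$.

Accordingly, define the *score* of a set of positive integers $t_1<\dots<t_j$ by
$$S(t_1,\dots,t_j)=t_j+\sum_{i<j}S(t_1,\dots,t_i)=t_j+\sum_{i<j}2^{\,j-1-i}t_i.\tag{3.3}$$
The coefficients on the right sum to $2^{j-1}$. A set *qualifies* if its score is at least $2M$, and a *schedule* is a family of $K$ disjoint qualifying sets. Let $T_{syn}$ be the least $n$ such that $\{1,\dots,n\}$ contains a schedule. Define $T_{seq}$ in the same way for *ordered* schedules, in which each set ends before the next begins.

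**Proposition 2.** *If $1\le M\le K$, then*
$$T_{syn}=K+M+O(1),\qquad T_{seq}=K+4(1-\log2)M+O(\log 2M).$$

A nearly optimal synergic schedule pairs time $t$ with time $\lceil2M\rceil-t$. It makes one attempt at each of about $M$ targets, returns to them in reverse order, and then uses one evaluation for each remaining target.

**3.2. Pilot experiments.** Evaluate a fixed dense sequence in $\Omega$ until points $x^-,x^+$ with $e(x^-)<a$ and $e(x^+)>b$ are found. All later designs lie on the segment between them. Put
$$g(u)=e\big(x^-+u(x^+-x^-)\big),\qquad 0\le u\le1.$$
Evaluate dyadic points of $(0,1)$ until a point $u_0$ with $a<g(u_0)<b$ is found. On $A$, these two searches take finitely many steps, and they do not depend on $K$.

Next let $m$ be the largest power of two not exceeding $\min(\sqrt M,\log K)$, and evaluate $g$ at $0,1/m,\dots,1$. For large $K$ this grid contains $u_0$. Each $z\in[a,b]$ receives a *bracket*. If $z$ lies between $g(u_0-1/m)$ and $g(u_0+1/m)$, its bracket is $[u_0-1/m,\,u_0+1/m]$. Otherwise its bracket is a grid interval with the largest increment of $g$ among those satisfying $g(i/m)\le z\le g((i+1)/m)$.

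**3.3. The algorithm.** Each attempt is a step of the classical interpolatory iteration with memory [Traub (1964)]. The schedule decides which target the step serves.

> **Algorithm 1** (Scheduled interpolation)
>
> **Input:** a schedule of length $T=T_{syn}$, or an ordered schedule of length $T=T_{seq}$.
>
> **Initialization.** Run the pilot experiments. Evaluate $g$ at $\Delta$ new points within $1/K$ of $u_0$.
>
> **Target sorting.** Cut each set down to its shortest qualifying initial part, and list the sets by their least elements. List the targets by the distance of their cells from $g(u_0)$. Give the $q$-th set to the $q$-th target.
>
> **Next query.** For $t=1,\dots,T$, let $P$ be the polynomial interpolating $g$ at all points evaluated so far. If $t$ is in the set of target $k$, evaluate $g$ at a solution of $P(u)=z_k$ in the bracket of $z_k$. If $t$ is in no set, evaluate a new point within $1/K$ of $u_0$.

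A solution exists because $P=g$ at both ends of the bracket. With an ordered schedule, $z_k$ is not needed until its set begins. The strategy is therefore sequential, provided that it stays with any target whose set ends without success. The algorithm does not use the parameters of the prior.

**3.4. Optimality of the algorithm.**

**Theorem 1.** *Assume the model of Section 2 and (3.1). Let $T=T_{syn}$ for synergic strategies and $T=T_{seq}$ for sequential strategies.*

*(i) For every $V$ and every strategy, $N\ge T-C\Delta$ with high probability.*

*(ii) Under (2.1), Algorithm 1 has $N\le T+3\Delta$ with high probability given $A$.*

The synergic statements also hold for arbitrary fixed $U_k\in[-\frac14,\frac14]$, and hence for an equispaced grid. The jitter is used only to hide unopened targets from sequential strategies.

**Corollary 1.** *Assume the model of Section 2 and (2.1), and condition on $A$.*

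*(a) If $M\to\infty$ and $M\le K$, the optimal synergic and sequential costs are, with high probability,*
$$K+(1+o(1))M\qquad\text{and}\qquad K+(4-4\log2+o(1))M.$$

*(b) If $\varepsilon=K^{-\alpha}$ with $\alpha>2$ fixed, then for every sequence $\omega_K\to\infty$ some sequential strategy has $N\le K+\omega_K$ with high probability.*

In the range of (a), advance knowledge of the targets saves asymptotically less than 11% of the evaluations. The largest saving occurs at $M=K$.

The convergence analysis of Yang, Ji and Deng (2021) is set in the Reproducing Kernel Hilbert Space (RKHS) $\mathcal H$ of the kernel. Our lower bounds hold there too.

**Corollary 2.** *Assume (3.1), and suppose that $\mathcal B=\{f\in\mathcal H:\|f\|<R,\ \min_\Omega f<a,\ \max_\Omega f>b\}$ is nonempty. For every sequence of strategies there are $f_K\in\mathcal B$ such that the conclusion of Theorem 1(i) holds for $e=f_K$.*

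The idea of bounding an error from below by a product of earlier errors goes back to Brent, Winograd and Wolfe (1973). The new step is to control what evaluations near other targets contribute. A strategy can help a few targets greatly by clustering its designs. An averaging argument shows that only $o(M)$ targets can gain more than the scheduling problem allows.

## 4. Comparison with summed expected improvement

Suppose that the band is a single frequency, so that $V\equiv0$. Call a target *pending* if it is not yet fulfilled. At step $t$, the algorithm $BO_{syn}$ maximizes
$$I_t(x)=\mathbb E\big[\Phi_t(e(x))\mid\mathcal F_{t-1}\big],\qquad \Phi_t(y)=\sum_{k\text{ pending}}\big(d_k^*-(y-z_k)^2\big)_+,$$
where $d_k^*=\min_{i<t}(y_i-z_k)^2$.

**Theorem 2.** *Assume the model of Section 2, with $V\equiv0$ and $\varepsilon=o(K^{-2})$. Run $BO_{syn}$ with the true prior parameters, a fixed nonempty pilot design and exact maximization of $I_t$. Then $N\ge(6/5-o(1))K$ with high probability.*

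The reason is that $\Phi_t$ is maximized at the centroid of the targets whose errors would improve. A centroid of several targets is rarely a target itself. For polynomially small $\varepsilon$, the overhead of $BO_{syn}$ is therefore at least linear in $K$, while that of Corollary 1(b) grows arbitrarily slowly. We do not claim that $6/5$ is the exact constant for $BO_{syn}$.

## 5. Conclusions

Under the assumptions of Corollary 1, the optimal $N_{\rm ave}$ tends to one for polynomially small $\varepsilon$ and equals $1+(1+o(1))M/K$ when $1\ll M\le K$. Joint treatment of the targets brings a real but small gain, which comes from interleaving the attempts. In the setting of Theorem 2, summed expected improvement misses the optimum by a constant factor whenever $M=o(K)$.

These results are asymptotic in $K$ and assume exact evaluations and arithmetic. Algorithm 1 shows that the bounds are sharp, but we have not tested it numerically, and high-degree interpolation is sensitive to rounding. When (2.1) fails, the lower bounds remain valid and we do not claim that they are sharp.

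## APPENDIX

### Appendix A. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** We use two standard facts. First,
$$\hat s_t(x)=\sup\{f(x):\|f\|\le1,\ f(x_1)=\dots=f(x_t)=0\}.$$
Second, the functions $\psi_\alpha(y)=\exp(-|y|^2/2)\,y^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ [Steinwart, Hush and Scovel (2006)].

By stationarity take $x=0$. We may assume that all $x_i\neq0$. For a polynomial $p=\sum p_\alpha y^\alpha$, the squared norm of $p(y)\exp(-|y|^2/2)$ is $\sum\alpha!\,p_\alpha^2$. If $\deg p<t$, multiplying $p$ by a coordinate therefore increases the norm by a factor of at most $\sqrt t$. The norm is invariant under rotations, so the same holds for any unit linear form. Hence
$$f(y)=\exp(-|y|^2/2)\prod_{i\le t}\Big(1-\frac{\langle y,x_i\rangle}{|x_i|^2}\Big)$$
has norm at most $\prod_i(1+\sqrt t/|x_i|)$. It vanishes at every $x_i$, and $f(0)=1$. ∎

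**Proof of Proposition 2.** Let $B=\lceil2M\rceil$. The pairs $\{t,B-t\}$ with $t<B/2$ qualify, and so do the singletons $\{t\}$ with $t\ge B$. This gives $T_{syn}\le K+M+O(1)$. Conversely, a schedule in $\{1,\dots,n\}$ has at most $(n-B+1)_+$ singletons, so $n\ge2K-(n-B+1)_+$. Since $M\le K$, this gives $n\ge K+M-1$.

For ordered schedules, put $R_j=[2^{2-j}M,\,2^{3-j}M)$ for $j\ge2$. These intervals partition $(0,2M)$. A qualifying set ending in $R_j$ has at least $j$ elements, since a smaller set would score less than $2^{j-2}\cdot2^{3-j}M=2M$. So at most $|R_j|/j+1$ sets of an ordered schedule end in $R_j$. Conversely, any $j$ consecutive integers in $R_j$ qualify, so at least $|R_j|/j-2$ sets fit inside $R_j$.

Only $O(\log2M)$ of the $R_j$ contain an integer, and the others have total length $O(1)$. The largest number of sets that can be completed before time $2M$ is thus
$$\sum_{j\ge2}\frac{2^{2-j}M}{j}+O(\log2M)=(4\log2-2)M+O(\log2M).$$
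Each later integer completes at most one set, and qualifies by itself. Hence $T_{seq}=2M+K-(4\log2-2)M+O(\log2M)$. ∎

### Appendix B. Proof of Theorem 1(i) and Corollary 2

Let $n=\lceil2M\rceil=O(K)$. We may assume that $N<\infty$, that the strategy never repeats a design, and that it runs for at least $n$ steps.

**Step 1: a recursion for the accuracy.** Given $\mathcal F_{t-1}$, the value $y_t$ is normal with standard deviation $\hat s_{t-1}(x_t)$. It falls within $K^{-3}\hat s_{t-1}(x_t)$ of some target with probability at most $K^{-2}$. With high probability this happens for no $t\le n$, and the Lipschitz constant of $e$ on $\Omega$ is at most $\log K$. We work on this event.

Since $|x_t-x_i|\ge|y_t-y_i|/\log K$, Proposition 1 gives, for all $t\le n$ and all $k$,
$$\log\frac1{|y_t-z_k|}\le\frac t2\log M+\sum_{i<t}\log\frac1{|y_t-y_i|}+C(M\log\log K+\log K).\tag{B.1}$$
Put $\ell_t(k)=\log_+(1/|y_t-z_k|)$. We claim that
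$$\ell_t(k)\le\frac t2\log M+\sum_{i<t}\ell_i(k)+C(M\log\log K+\log K).\tag{B.2}$$
If $|y_t-z_k|\le\frac12|y_i-z_k|$ for all $i<t$, then $|y_t-y_i|\ge\frac12|y_i-z_k|$, and (B.2) follows from (B.1). Otherwise $\ell_t(k)\le\ell_i(k)+\log2$ for some $i<t$, and (B.2) is immediate.

**Step 2: averaging over the targets.** Say that step $i\le n$ *visits* $k$ if $|y_i-z_k|<h/4$. Each step visits at most one target. Define
$$H(k)=\sum_{i\le n:\ i\text{ does not visit }k}\log_+\frac{Mh}{|y_i-z_k|}.$$
On either side of $y_i$, the $l$-th nearest target not visited by step $i$ is at distance at least $lh/4$. Therefore
$$\sum_kH(k)\le2n\sum_{l\ge1}\log_+\frac{4M}l\le8Mn.$$
Call $k$ *exceptional* if $H(k)>M\sqrt{\log K}$ or if $k$ has more than $\sqrt M$ visits. There are at most $8n/\sqrt{\log K}+n/\sqrt M=O(\Delta)$ exceptional targets.

For any other $k$, the steps that do not visit $k$ contribute to the sum in (B.2) at most
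$$t\log_+\frac1{Mh}+H(k)\le t\log\frac KM+CM\sqrt{\log K},$$
where we used $M=O(K)$. By (3.2), there is an integer $\Delta'=O(\Delta)$ such that
$$\ell_t(k)\le\frac\lambda2(t+\Delta')+\sum_{i<t:\ i\text{ visits }k}\ell_i(k)\qquad(t\le n).\tag{B.3}$$

**Step 3: extracting a schedule.** Let $k$ be a target that is not exceptional. Suppose that it is first fulfilled at a step $t\le n$. That step is a visit with $\ell_t(k)\ge L$. Assign to $k$ the set $t_1<\dots<t_j=t$ of its visits up to time $t$. Induction using (B.3) and (3.3) gives
$$M\lambda=L\le\ell_{t_j}(k)\le\frac\lambda2\,S(t_1+\Delta',\dots,t_j+\Delta').$$
If instead $k$ is first fulfilled at a step $t>n$, assign to it the set $\{t\}$.

The assigned sets are disjoint. After a shift by $\Delta'$, they all qualify and lie in $\{1,\dots,N+\Delta'\}$. For each exceptional target, append $j_0$ further consecutive integers, where $j_0=O(1)$ satisfies $2^{j_0-1}K\ge2M$. These sets qualify because $N\ge K$. Hence $T_{syn}\le N+O(\Delta)$.

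**Step 4: sequential strategies.** Before step $t$, condition on $e$, the seed and the targets opened so far. This determines $y_t$ and leaves the unopened targets with their original distribution. So $y_t$ lies within $K^{-3}$ of an unopened target with probability $O(K^{-2})$. With high probability, every visit to an unopened target therefore has $\ell_t(k)\le3\log K<L$.

For a target that is not exceptional, such visits contribute at most $3\sqrt M\log K=O(\lambda\Delta)$ to (B.3). After enlarging $\Delta'$, we may drop them from (B.3) and from the assigned sets. Each assigned set in $\{1,\dots,n\}$ now lies between the opening of its target and the first fulfilment of that target. These periods are disjoint, and the other assigned sets are singletons beyond $n$. The schedule of Step 3 is thus ordered, and $T_{seq}\le N+O(\Delta)$. ∎

**Proof of Corollary 2.** Take the prior $f=\sum_\alpha2^{-|\alpha|}\zeta_\alpha\psi_\alpha$ with independent standard normal $\zeta_\alpha$. This is a Gaussian measure on $\mathcal H$ with full support, so the open set $\mathcal B$ has positive probability. The process $f$ has the same law as $\exp(-3|x|^2/8)\,e(x/2)$. Proposition 1 therefore holds for $f$ on $\Omega$ with an extra factor $c\,2^{-t}$, which changes only the constant in (B.1). The proof above applies, and its conclusion persists after conditioning on $\mathcal B$. Averaging over $f\in\mathcal B$ yields $f_K$. ∎

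### Appendix C. Proof of Theorem 1(ii) and Corollary 1

We work on $A$. In this appendix, constants may depend on the sample path but not on $K$ or the targets, and $K$ is large.

**Step 1: regularity.** Almost surely, $g'(u_0)\ne0$, the functions $g'$ and $g''$ have no common zero in $[0,1]$, and
$$\sup_{[0,1]}|g^{(p)}|/p!\le(C/\sqrt p)^p\qquad(p\ge1).\tag{C.1}$$
Only countably many segments and points $u_0$ can occur, so it suffices to check this for fixed ones. The first property holds because $g'(u_0)$ has a density. The second is Bulinskaya's lemma: a $C^1$ process from an interval to $\mathbb R^2$ with uniformly bounded marginal densities almost surely avoids the origin [Azaïs and Wschebor (2009)].

For the third, let $r$ be the length of the segment. Then $g$ has the law of $\exp(-r^2u^2/2)\sum_j\zeta_j(ru)^j/\sqrt{j!}$ with independent standard normal $\zeta_j$. Since $\sum_j2^{-j}\zeta_j^2<\infty$, the Cauchy–Schwarz inequality shows that $g$ is entire with $|g(u)|\le C\exp(C|u|^2)$. Cauchy's estimate on circles of radius $\sqrt p$ gives (C.1).

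Finally, each value at a new point has a conditional density, so almost surely no evaluated value equals a target. The algorithm thus never selects an existing node.

**Step 2: the brackets.** For $z\in[a,b]$, the analytic function $g-z$ changes sign from negative to positive at some point of $(0,1)$. This zero has odd order, and order at most two, so $g'>0$ there. The open sets $g(\{u\in(0,1):g'(u)>3c\})$ increase as $c\downarrow0$ and together cover $[a,b]$. By compactness, one of them covers it.

Since $m\to\infty$ and $g'$ is uniformly continuous, every $z$ then has an eligible grid interval with increment at least $2c/m$. Hence $g'\ge c$ throughout the interval of largest increment. Using $g'(u_0)\ne0$ and reducing $c$, we get $|g'|\ge c$ on every bracket.

Let $\xi_k$ be the unique solution of $g=z_k$ in the bracket of $z_k$. If this bracket is the one centred at $u_0$, then $|\xi_k-u_0|\le|z_k-g(u_0)|/c$. Otherwise $|z_k-g(u_0)|\ge c/m$. In both cases $|\xi_k-u_0|\le Cm|z_k-g(u_0)|$. The $q$-th target in the list is within $qh$ of $g(u_0)$, and its set begins at time $q$ or later. So every target attempted by time $t$ satisfies
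$$|\xi_k-u_0|\le Cmt/K.\tag{C.2}$$

**Step 3: one attempt.** Consider an attempt $u$ at target $k$ at time $t$. Let $w_1,\dots,w_p$ be the existing nodes, so that $p\ge t+\Delta$, and put $\rho=|u-\xi_k|$. The interpolation remainder formula and (C.1) give
$$c\rho\le|g(u)-z_k|=|g(u)-P(u)|\le(C/\sqrt p)^p\prod_i|u-w_i|.$$
If $\rho>|\xi_k-w_i|$ for some $i$, the right side is at most $2\rho\,(C/\sqrt p)^p<c\rho$, which is impossible. Hence $|u-w_i|\le2|\xi_k-w_i|$ for all $i$, and
$$\rho\le(C/\sqrt p)^p\prod_i|\xi_k-w_i|.\tag{C.3}$$
Taking $w_i=u_0$ shows that $|u-u_0|\le2|\xi_k-u_0|$. This applies to every attempt. By (C.2), all nodes added after the pilot experiments and before time $t$ therefore lie within $Cmt/K$ of $\xi_k$.

**Step 4: following the schedule.** A set of $j$ elements scores at least $2^{j-1}$. After cutting, every set has at most $J=\lceil\log_22M\rceil+1\le\Delta/2$ elements. So at least $p'=t+\Delta-J$ of the nodes just described are not earlier attempts at $k$.

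In (C.3), bound $p'$ of these factors by $Cmp'/K$, keep the factors of the earlier attempts at $k$, and bound the rest by $1$. Since $p\ge p'\to\infty$, we also have $(C/\sqrt p)^p\le(C/\sqrt{p'})^{p'}$. Writing $\rho_i$ for the errors of the earlier attempts at $k$, we obtain
$$\log\frac1\rho\ge\beta(p')+\sum_i\log\frac1{\rho_i},\qquad\beta(v)=v\log\frac K{Cm\sqrt v}.$$
The function $\beta$ is increasing on $(0,T+\Delta]$, because $T\le K+2M=O(K)$ and $m\le\log K$. Put $\bar t=\min(t,2M)$. By (3.2),
$$\beta(p')\ge\beta\Big(\bar t+\frac\Delta2\Big)\ge\frac\lambda2\Big(\bar t+\frac\Delta2\Big)-CM\log\log K\ge\frac\lambda2\Big(\bar t+\frac\Delta4\Big).$$

For a qualifying set, the linear form in (3.3) is still at least $2M$ when each $t_i$ is replaced by $\bar t_i$. By induction, the last attempt at $k$ therefore has $\log(1/\rho)\ge L+\lambda\Delta/8$. Thus
$$|g(u)-z_k|\le C\rho=o(\sqrt\varepsilon)\tag{C.4}$$
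uniformly in $k$, and (2.1) shows that the target is fulfilled. The total number of evaluations is at most $O(1)+m+\Delta+T\le T+3\Delta$. ∎

**Proof of Corollary 1.** Part (a) follows from Theorem 1 and Proposition 2. For (b), run the sequential version of Algorithm 1 with a tolerance $\varepsilon'$ whose parameter $M'$ tends to infinity and is at most $\min(\omega_K/2,K)$. Then $\varepsilon'\le\varepsilon$ for large $K$, so (C.4) and (2.1) show that all targets are fulfilled at level $\varepsilon$. The cost is at most $K+(4-4\log2+o(1))M'\le K+\omega_K$. ∎

### Appendix D. Proof of Theorem 2

It suffices to consider steps $t\le2K$. Put $\delta=\sqrt\varepsilon$ and $\eta=K^{-8}$.

**Step 1: epochs.** The first epoch starts when the pilot design is complete. An epoch starting at time $\tau$ ends at the first step $t>\tau$ with $\hat s_\tau(x_t)>\eta$, and the next epoch starts at $t$.

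Suppose that $q$ epochs end by time $2K$. The Gram determinant of their final designs is a product of conditional variances, so it is at least $\eta^{2q}$. Truncating the expansion $\sum_\alpha\psi_\alpha(x)\psi_\alpha(x')$ at degree $O(\log K)$ approximates the kernel on $\Omega^2$ within $\eta^4/(2K)$ by a kernel of rank $D=O(\log^dK)$. All but $D$ eigenvalues of the Gram matrix are therefore at most $\eta^4$, and the others are at most $2K\le1/\eta$. Thus $\eta^{2q}\le\eta^{4q-5D}$, and there are $O(\log^dK)$ epochs.

**Step 2: the region where the surrogate is accurate.** Write $\psi=(\psi_\alpha)_\alpha$. Then $\hat s_\tau^2(x)=\psi(x)^{\mathsf T}\Pi\psi(x)$ for a real orthogonal projection $\Pi$ on $\ell^2$. This expression is entire and bounded by $\exp(2|x|^2)$ on $\mathbb C^d$. Its Taylor polynomial $Q_\tau$ of degree $O(\log K)$ therefore approximates it within $\eta^2$ on $\Omega$. Put $W_\tau=\{x\in\Omega:Q_\tau(x)\le2\eta^2\}$. Within $\Omega$,
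$$\{\hat s_\tau\le\eta\}\subseteq W_\tau\subseteq\{\hat s_\tau\le2\eta\}.$$
A subset of $\mathbb R^d$ defined by weak polynomial inequalities whose degrees sum to $r$ has $O(r^d)$ connected components [Milnor (1964)]. So $e(W_\tau)$ is a union of $O(\log^dK)$ closed intervals. Let $E$ be the set of their endpoints over all epochs. Then $|E|=O(\log^{2d}K)$.

Let step $t$ belong to the epoch that starts at $\tau$. Given $\mathcal F_{t-1}$, the centred GP $e-\hat e_{t-1}$ has standard deviation at most $2\eta$ on $W_\tau$, and its increments have standard deviation at most $|x-x'|$. The entropy bound of Dudley (1967) gives
$$\mathbb E\Big[\sup_{W_\tau}|e-\hat e_{t-1}|\ \Big|\ \mathcal F_{t-1}\Big]\le C\eta\sqrt{\log K}.$$
By Markov's inequality, with high probability this supremum is at most $K^2\eta$ for all $t\le2K$. The Lipschitz constant of $\Phi_t$ is at most $2K\max_k|y_1-z_k|$, which is at most $K\log K$ with high probability. On these events, uniformly in $t$,
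$$\sup_{x\in W_\tau}|I_t(x)-\Phi_t(e(x))|\le K\log K\,(2+K^2)\eta=o(K^{-4}).\tag{D.1}$$

**Step 3: centroids are rarely targets.** For a set $G$ of consecutive indices, let $\bar z_G$ be the mean of its targets. Call $k$ *balanced* if $|\bar z_G-z_k|\le\delta+2K^{-2}$ for some such $G\ni k$ with $|G|\ge2$.

Extend $(U_l)$ to an independent sequence indexed by $\mathbb Z$. For $G=\{k-i,\dots,k+j\}$,
$$(\bar z_G-z_k)/h=(j-i)/2+\bar U_G-U_k,$$
where $\bar U_G$ is the mean of the $U_l$ over $G$. Each of these quantities with $i+j\ge1$ is almost surely nonzero. By the strong law of large numbers, $\bar U_G\to0$ as $i+j\to\infty$, so their absolute values have lower limit at least $|U_k|>0$. The infimum of the absolute values is thus almost surely positive, and its law depends on neither $k$ nor $K$. Since $(\delta+2K^{-2})/h\to0$, the expected number of balanced targets is $o(K)$. With high probability, so is their actual number.

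**Step 4: few successful steps improve several targets.** Let $G_t$ be the set of pending $l$ with $(y_t-z_l)^2<d_l^*$. The earlier values cut $\mathbb R$ into open intervals, which we call *gaps*. The targets in $G_t$ are those in the gap of $y_t$ that are farther than $\delta$ from its ends and closer to $y_t$ than to either end. Hence $G_t$ consists of consecutive indices.

Suppose that step $t$ does not end an epoch, that it fulfils a pending target $k$ which is not balanced, and that $|G_t|\ge2$. Then $x_t\in W_\tau$, $k\in G_t$ and $|y_t-\bar z_{G_t}|>2K^{-2}$. Let $y'$ be the point at distance $K^{-2}$ from $y_t$ in the direction of $\bar z_{G_t}$. We have
$$\Phi_t(y')-\Phi_t(y_t)\ge|G_t|\big[(y_t-\bar z_{G_t})^2-(y'-\bar z_{G_t})^2\big]\ge K^{-4}.$$
Since $x_t$ maximizes $I_t$, (D.1) forces $y'\notin e(W_\tau)$. Thus $z_k$ lies within $\delta+K^{-2}<h/4$ of a point of $E$, which is possible for at most $|E|$ targets.

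Together with Steps 1 and 3, this shows that with high probability only $o(K)$ steps both fulfil a pending target and have $|G_t|\ge2$.

**Step 5: counting unsuccessful steps.** Call a gap *crowded* if it contains at least six pending targets. Suppose that $y_t$ falls in a crowded gap and fulfils a pending target $k$. Then three pending targets of that gap lie on one side of $z_k$, say $z_{k+1},z_{k+2},z_{k+3}$. The distance from $z_{k+1}$ to $y_t$ is at most $3h/2+\delta$. Its distance to the right end of the gap exceeds $z_{k+3}-z_{k+1}+\delta\ge3h/2+\delta$, and the left end is farther from it than $y_t$ is. So $k+1\in G_t$. By Step 4, only $o(K)$ steps in crowded gaps fulfil a pending target.

Let $\Psi$ be the sum over all gaps of $(\nu-5)_+$, where $\nu$ is the number of pending targets in the gap. After the pilot design $\Psi\ge K-O(1)$, and at time $N$ we have $\Psi=0$. A step outside the crowded gaps leaves $\Psi$ unchanged. A step in a crowded gap lowers $\Psi$ by at most $6$ if it fulfils a pending target, and by at most $5$ otherwise.

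If $N\le2K$, at least $K/5-o(K)$ steps therefore fulfil no pending target. Another $K$ steps are needed to fulfil the targets, so $N\ge(6/5-o(1))K$. ∎
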